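# Graph Clustering with Surprise: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality measure *surprise* rates a graph clustering by the probability that a random graph has at least as many edges inside its clusters. Fleck, Kappes and Wagner proved that the associated decision problem is NP-complete. We give a short proof of their theorem by a reduction from Vertex Cover that only adds isolated vertices and takes the complement. The argument needs neither structural properties of optimal clusterings nor asymptotics of binomial coefficients. It also shows that the problem remains NP-complete if every vertex has at most three non-neighbors.

## 1 Introduction

*Graph clustering* asks for a division of a network into groups that contain many of its edges. A common way to make "many" precise is to compare the network with a random graph, as *modularity* does [9]. The measure *surprise* [1, 2] carries out this comparison by means of a tail probability.

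Fleck, Kappes and Wagner [5] showed that optimizing surprise is NP-hard, and theirs is the only earlier proof we know of. It encodes Exact Cover by 3-Sets using large cliques and determines the shape of an optimal clustering in five lemmas. These rest on monotonicity properties of surprise, on several exchange arguments, and on two further lemmas about binomial coefficients derived from Stirling's formula.

In this work, we estimate the optimal *value* and leave the shape of the optimal clustering aside. For a graph that is almost complete, it is convenient to draw the few non-edges of the random graph instead of its edges. A single product then bounds the surprise of every clustering from below, and this bound is accurate enough to recover the vertex cover number of the complement.

The construction has precedents for other objectives. Cao and Xu [3] reduce Vertex Cover to Cluster Deletion by adding universal vertices to the complement. We use the same kind of graph and, in Lemma 2, the same clustering. Similar padding occurs in older work on edge deletion problems [8]. In Cluster Deletion, clusters are cliques by definition, whereas here clusters containing non-edges are the main concern. DasGupta and Desai [4] use complements of cubic graphs to prove hardness for modularity, and the count behind Inequality (1) below is essentially the one in their Lemma 3.4. Our contribution is the lower bound on surprise in Lemma 3.

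**Notation.** Graphs are simple, undirected and unweighted. Let $G=(V,E)$ have $n$ vertices and $m$ edges. It has $p:=\binom n2$ vertex pairs, of which $q:=p-m$ are *non-edges*. A *clustering* $\zeta$ is a partition of $V$ into *clusters*. A pair is *intracluster* if it lies within one cluster, and *intercluster* otherwise. For a given clustering, we write

- $i_p$ and $i_e$ for the numbers of intracluster pairs and intracluster edges,
- $s:=p-i_p$ for the number of intercluster pairs,
- $c$ for the number of intercluster non-edges, and $a:=q-c$ for the number of intracluster non-edges.

## 2 Definition and Basic Properties

Let $\mathcal G$ be a uniformly random graph on $V$ with exactly $m$ edges. The surprise of $\zeta$ is the probability that at least $i_e$ edges of $\mathcal G$ are intracluster:

$$S(\zeta):=\sum_{i=i_e}^{m}\frac{\binom{i_p}{i}\binom{p-i_p}{m-i}}{\binom pm}.$$

Smaller values are better. As in [5], we read this formula as an urn experiment, but we apply the experiment to the non-edges.

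**Lemma 1.** *For every clustering $\zeta$, with the convention $0^0=1$:*

*(i) $S(\zeta)\ge\bigl((s-c)/p\bigr)^{c}$.*

*(ii) If $c=q$, then $S(\zeta)\le(s/p)^q$.*

*Proof.* If $\mathcal G$ has $i$ intracluster edges, it has $s-m+i$ intercluster non-edges. Likewise, $c=s-m+i_e$. Hence $S(\zeta)$ is the probability that at least $c$ non-edges of $\mathcal G$ are intercluster.

Generate $\mathcal G$ by drawing its $q$ non-edges one at a time, without replacement, from the $p$ pairs. The first $c$ draws are all intercluster with probability

$$\prod_{j=0}^{c-1}\frac{s-j}{p-j}.$$

This product is therefore at most $S(\zeta)$, with equality if $c=q$. As $c\le s\le p$, each factor lies between $(s-c)/p\ge 0$ and $s/p$. ∎

## 3 Complexity

We consider the decision problem of [5], with the threshold written as a fraction of two binary integers.

**Problem 1 (Surprise Decision).** The input is a graph $G$ and a rational number $k>0$. Does $G$ have a clustering $\zeta$ with $S(\zeta)\le k$?

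This problem is in NP, because the binomial coefficients defining $S(\zeta)$ have $O(p)$ bits and can be computed in polynomial time. The only external result we use is the NP-completeness of the following problem, due to Garey, Johnson and Stockmeyer [6].¹

**Problem 2 (Subcubic Vertex Cover).** The input is a graph $H$ of maximum degree at most 3 and an integer $\ell$. Is there a *vertex cover* of $H$, i.e., a set of vertices meeting every edge, of size at most $\ell$?

The idea of the reduction is as follows. In a large, almost complete graph, cutting off $x$ vertices separates a fraction of about $2x/n$ of all pairs. If this separates all $q$ non-edges, the surprise is about $(2x/n)^q$. Cutting off fewer vertices lowers the base of this power. But each non-edge left inside a cluster lowers the exponent by one, and for large $n$ this loss outweighs the gain.

Let $(H,\ell)$ be an instance with $q$ edges. We may assume $1\le\ell\le q$, as other instances are trivial. At most $2q$ vertices of $H$ are not isolated, so we can add or delete isolated vertices until $H$ has exactly

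$$n:=50q^2$$

vertices. Let $G$ be the complement of $H$. Thus, the $q$ non-edges of $G$ are the edges of $H$. Let $\tau$ be the size of a minimum vertex cover of $H$. It is not affected by isolated vertices, and $1\le\tau\le q$.

**Lemma 2.** *Some clustering $\zeta$ of $G$ satisfies $S(\zeta)\le(2\tau/n)^q$.*

*Proof.* Make each vertex of a minimum vertex cover of $H$ a singleton, and put all other vertices into one cluster. Then $c=q$ and $s\le\tau(n-1)$, so $s/p\le 2\tau/n$. Now apply Lemma 1(ii). ∎

Next, we show that no clustering is much better.

**Lemma 3.** *Every clustering $\zeta$ of $G$ satisfies $S(\zeta)\ge\rho^{\,q}$, where $\rho:=(2\tau-1)/n$.*

*Proof.* Note that $0<\rho\le 2q/n\le 1/25<e^{-3}$. If $\zeta$ has only one cluster, then $S(\zeta)=1$ and we are done. Otherwise, let $X$ be the set of vertices outside a fixed largest cluster. Put $x:=|X|$ and $y:=\min\{x,\tau\}\ge1$.

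Every intercluster non-edge meets $X$. Adding to $X$ one endpoint of each intracluster non-edge thus gives a vertex cover of $H$. Hence $\tau\le x+a$, and so

$$\tau\le y+a.\tag{1}$$

Both $X$ and a minimum vertex cover of $H$ meet all intercluster non-edges, and each vertex lies in at most three non-edges. Hence

$$c\le 3y.\tag{2}$$

If $x\le2\tau$, the pairs between $X$ and the largest cluster give $s\ge x(n-2\tau)$. If $x>2\tau$, we use that every vertex has at least $x$ vertices outside its own cluster, which gives $s\ge xn/2\ge\tau n$. In both cases,

$$s\ge y(n-2\tau).\tag{3}$$

By (2) and (3), we have $s-c\ge y(n-2\tau-3)\ge y(n-5\tau)$. Since $p\le n^2/2$ and $10\tau^2\le n$, it follows that

$$\frac{s-c}{p}\;\ge\;\frac{2y(n-5\tau)}{n^2}\;=\;\frac y\tau\cdot\frac{2\tau-10\tau^2/n}{n}\;\ge\;\frac y\tau\,\rho .$$

By (1) and (2), we have $(\tau/y)^c\le(1+a/y)^{3y}\le e^{3a}$. Lemma 1(i) now yields

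$$S(\zeta)\;\ge\;\Bigl(\frac y\tau\Bigr)^{c}\rho^{\,c}\;\ge\;e^{-3a}\rho^{\,c}\;\ge\;\rho^{\,a+c}\;=\;\rho^{\,q}.\qquad∎$$

**Theorem 4.** *The graph $H$ has a vertex cover of size at most $\ell$ if and only if $G$ has a clustering $\zeta$ with $S(\zeta)\le k:=(2\ell/n)^q$.*

*Proof.* $\Rightarrow$: If $\tau\le\ell$, the clustering from Lemma 2 has surprise at most $k$.

$\Leftarrow$: If $S(\zeta)\le k$, Lemma 3 gives $2\tau-1\le2\ell$. As $\tau$ and $\ell$ are integers, $\tau\le\ell$. ∎

The graph $G$ has $50q^2$ vertices and $k$ has $O(q\log n)$ bits, so the reduction runs in polynomial time. Moreover, every vertex of $G$ has at most three non-neighbors. We obtain the theorem of Fleck, Kappes and Wagner, with an additional restriction on the input.

**Corollary 5.** *Surprise Decision is NP-complete, even on $n$-vertex graphs of minimum degree at least $n-4$. In particular, it is NP-hard to find a clustering of minimum surprise.*

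---

¹ The degree bound is inexpensive: a standard splitting step derives it from unrestricted Vertex Cover [7]. Replace a vertex $v$ of degree $d\ge4$ by a path $v'wv''$, where $v'$ inherits two neighbors of $v$ and $v''$ the other $d-2$. The new degrees are $3$, $2$ and $d-1$, so linearly many steps make the graph subcubic. Each step raises the vertex cover number by exactly one. In an old cover, replace $v$ by $v'$ and $v''$ if it is present, and add $w$ otherwise. Conversely, a new cover contains either at least two path vertices, which can be replaced by $v$, or only $w$, which can be dropped.

## 4 Conclusion

For the complement of a suitably padded subcubic graph, the minimum surprise $S^*$ satisfies

$$\tau-\tfrac12\;\le\;\tfrac n2\,(S^*)^{1/q}\;\le\;\tau .$$

It therefore determines the vertex cover number $\tau$, and NP-hardness follows. Both bounds come from the product in Lemma 1 and hold for instances of every size. The graphs involved are almost complete, so the argument says nothing about sparse graphs, among which trees admit a polynomial time algorithm [5].
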